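# WHEN IS AN ADVANTAGE-WEIGHTED α-DIVERGENCE A TRUST REGION?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Several recent replacements for PPO's clip penalize each importance ratio in proportion to the sample's own absolute advantage. Standard improvement guarantees need a much larger weight, set by the worst-case advantage. We determine when the sample weight is enough. With $H$ steps and one baseline per episode, the advantage-weighted α-divergence objective guarantees improvement if and only if $\alpha\ge H$ and $\alpha\epsilon\le H/(H-1)$. Our main result removes the horizon from $\epsilon$. For returns in $[0,1]$, a two-sided α-divergence with weight $|\hat A|+\sigma$ guarantees improvement at $\epsilon\asymp1/\log(1/\sigma)$ and $\alpha\asymp\sqrt{H\log(1/\sigma)}$, however small $\sigma$ is. Both orders are optimal for long horizons. The result holds for Monte Carlo advantages with any critic, and it assumes no bound on the ratios. With a logarithmically larger α, it extends to a batch of $N$ episodes reused without limit over any finite policy class $\Pi$, with error $\mathcal O(\log|\Pi|/N)$ at every horizon.

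## 1 INTRODUCTION

A trust-region method maximizes a first-order estimate of the improvement minus a penalty. If the penalty dominates the error of that estimate, every increase of the objective above zero improves the policy. The classical bounds achieve this by multiplying a divergence by a worst-case advantage (Schulman et al., 2015; Achiam et al., 2017). That weight does not shrink as learning succeeds. It is as large for a policy that fails once in a million episodes as for one that fails half the time.

Simple Policy Optimization (SPO) (Xie et al., 2025) instead weights a quadratic penalty by $|\hat A|/\epsilon$, where $\hat A$ is the advantage estimate of the sample. ALDIPPO (Anonymous, 2027), our starting point, replaces the quadratic by an α-divergence and adapts α to the batch. Its analysis, however, substitutes a constant for $|\hat A|$, and its improvement theorem assumes bounded ratios. The theorem also holds for every α, so it gives no reason to prefer one. This leaves the central question open: *does the sample-weighted penalty protect the return when parameters are shared and the batch is reused, and for which α?*

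The difficulty comes from rare outcomes. When failures are rare, most samples have a tiny weight, yet many small ratios can compound and make failure likely. We show that $\epsilon$ controls this effect near the current policy and that α controls its growth. Our results are:

1. The exact set of $(\alpha,\epsilon)$ for which the ALDIPPO objective with one baseline per episode is safe (Theorem 3.1).
2. An improvement bound in which the worst-case advantage is replaced by $|\hat A|+\sigma$ at a cost of only $\log(1/\sigma)$ (Theorem 4.1), with matching lower bounds on α and $1/\epsilon$ (Theorem 5.1).
3. A finite-batch version that holds for any optimizer and any number of epochs (Theorem 4.2). Under a weak-learning condition it gives geometric convergence (Corollary 4.3).

## 2 BACKGROUND

### 2.1 Episodic reinforcement learning

An episode has $H\ge2$ steps and a return $G\in[0,1]$. We write $J(\pi)$ for the expected return. Policies and transitions may depend on the whole history, and all policies have the same support. Expectations are taken under the policy $\pi$ that collects the data. The history before action $a_t$ is $\mathcal F_t$, the complete episode is $\mathcal F_{H+1}$, and $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$. For a candidate policy $\pi'$, let

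$$w_t=\frac{\pi'(a_t\mid\mathcal F_t)}{\pi(a_t\mid\mathcal F_t)},\qquad \delta_t=w_t-1,\qquad W_t=\prod_{s\le t}w_s .$$

Then $\mathbb E_t\delta_t=0$ and $J(\pi')=\mathbb E[W_HG]$.

We use Monte Carlo advantages $\hat A_t=G-b_t$, where the baseline $b_t\in[0,1]$ is any function of $\mathcal F_t$. Past reward plus a learned critic, clipped to $[0,1]$, is one example. We call $b_t=\mathbb E_tG$ the *exact critic*. The first-order improvement

$$I(\pi')=\sum_{t=1}^H\mathbb E[\hat A_t\delta_t]$$

does not depend on the baseline. The letters $c,C$ denote positive universal constants that may change between lines.

### 2.2 Divergences

Amari's α-divergence (Amari, 2016) has the generator

$$f_\alpha(w)=\frac{w^\alpha-\alpha w+\alpha-1}{\alpha(\alpha-1)},$$

extended by continuity to $\alpha\in\{0,1\}$. We also use the two-sided generator

$$g_\alpha(w)=\frac{\cosh(\alpha\log w)-1}{\alpha^2}=\frac{\alpha-1}{2\alpha}f_\alpha(w)+\frac{\alpha+1}{2\alpha}f_{-\alpha}(w). \tag{1}$$

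Both agree with $(w-1)^2/2$ to second order at $w=1$, and $g_\alpha$ is nondecreasing in $\alpha>0$.

## 3 REVISITING THE ADVANTAGE-WEIGHTED PENALTY

### 3.1 The exact safe region

In episodic form, and shifted to vanish at $\pi'=\pi$, the ALDIPPO objective is

$$\mathcal A(\pi')=\sum_{t=1}^H\mathbb E\Big[\hat A_t\delta_t-\frac{|\hat A_t|}{\epsilon}f_\alpha(w_t)\Big]. \tag{2}$$

SPO is the case $\alpha=2$. Shared parameters can couple the ratios arbitrarily, so we ask for a guarantee that covers every $\pi'$.

**Theorem 3.1** (Safe region). *Let the baseline be one function of the initial state, used at all steps. If*

$$\alpha\ge H\qquad\text{and}\qquad \alpha\epsilon\le\frac{H}{H-1}, \tag{3}$$

*then $J(\pi')-J(\pi)\ge\mathcal A(\pi')$ for every problem and all $\pi,\pi'$. For every other $\alpha\in\mathbb R$ and $\epsilon>0$, there are a finite MDP and policies $\pi,\pi'$, with baseline $\mathbb E_1G$, such that $\mathcal A(\pi')>0$ and $J(\pi')<J(\pi)$. (Proof in Appendix A.)*

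Thus α counts the ratios whose product the penalty can withstand. SPO is safe only up to two steps, and the range $\alpha\in[1,4]$ used by ALDIPPO only up to four.

### 3.2 Must ε shrink with the horizon?

Condition (3) forces $\epsilon\le1/(H-1)$. This is the price of an episode on which all $H$ ratios move in the same direction.

The following intuition suggests that the price can be avoided. The variables $\delta_t$ are martingale differences. Outside an event of probability about $e^{-L}$, ratios of size $1\pm x$ therefore compound to $e^{x\sqrt{HL}}$, not $e^{xH}$. An exponent $\alpha\approx\sqrt{HL}$ should cover these episodes, and a constant weight of about $e^{-L}$ should cover the rest.

Accordingly, fix a floor $\sigma\in(0,e^{-2}]$, put $L=\log(1/\sigma)$, and define

$$D_t=\mathbb E_t[g_\alpha(w_t)],\qquad \psi_t=g_\alpha(w_t)+D_t,$$

$$X(\pi')=\sum_{t=1}^H\Big[\hat A_t\delta_t-\frac{|\hat A_t|+\sigma}{\epsilon}\,\psi_t\Big],\qquad \mathcal S(\pi')=\mathbb E[X(\pi')]. \tag{4}$$

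Here $D_t$ is the divergence between the two action distributions at the visited history, so computing it needs no further interaction. Like (2), this objective is a sum over steps and involves no product of ratios. It differs from (2) in the floor, the two-sided generator and the term $D_t$. Section 5 shows that none of the three can simply be removed.

## 4 THEORETICAL GUARANTEES

Section 4.1 treats the expected objective, and Section 4.2 its average over a batch.

### 4.1 Monotone improvement with a horizon-free ε

**Theorem 4.1** (Advantage-weighted improvement bound). *There is a universal constant $C_0$ such that, for every problem, all baselines, all $\pi,\pi'$ and all $\alpha\ge100\sqrt{HL}$,*

$$\big|J(\pi')-J(\pi)-I(\pi')\big|\ \le\ C_0L\sum_{t=1}^H\mathbb E\big[(|\hat A_t|+\sigma)\,\psi_t\big]. \tag{5}$$

*In particular, $J(\pi')-J(\pi)\ge\mathcal S(\pi')$ whenever $\epsilon\le1/(C_0L)$. (Proof in Appendix C.)*

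There is no additive error, and $\mathcal S(\pi)=0$. Maximizing $\mathcal S$ over any class that contains $\pi$ therefore never lowers the return. The critic need not be accurate.

For binary returns with the exact critic, $D_t$ can be omitted at the cost of a factor $3$ (Appendix C). Moreover, $g_\alpha(w)\le(w-1)^2$ when $|\log w|\le1/\alpha$. In this setting, SPO's own quadratic penalty with the floor added is thus valid at $\epsilon=c/L$, for all candidates whose log-ratios are at most $1/(100\sqrt{HL})$ in absolute value.

**Remark 1 (Choosing α at each update).** The floor may depend on $\pi$. A natural choice is the mean weight $\bar a=H^{-1}\sum_t\mathbb E|\hat A_t|$. When $0<\bar a\le e^{-2}$, this gives

$$\alpha\asymp\sqrt{H\log(1/\bar a)},\qquad \epsilon\asymp1/\log(1/\bar a).$$

For binary returns centered at their mean, $1/\bar a=(\text{kurtosis}+3)/2$. So α should grow with the kurtosis of the advantages, as the square root of its logarithm.

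### 4.2 Unlimited reuse and sample complexity

Let $\hat{\mathcal S}(\pi')$ be the average of $X(\pi')$ over $N$ independent episodes of $\pi$. The baselines and a finite policy class $\Pi$ are fixed before the batch is drawn. We assume $H\ge L$, which can be arranged by appending dummy steps.

**Theorem 4.2** (Improvement from a finite batch). *There are universal constants $c,C$ such that the following holds for $\alpha\ge100L\sqrt{HL}$ and $\epsilon\le c/L$. With probability at least $1-\zeta$, every $\pi'\in\Pi$ satisfies*

$$J(\pi')-J(\pi)\ \ge\ \hat{\mathcal S}(\pi')-C\Big(\sigma+\frac{\log(|\Pi|/\zeta)}{N}\Big). \tag{6}$$

*Moreover, a maximizer $\hat\pi$ of $\hat{\mathcal S}$ over $\Pi$ satisfies*

$$\mathbb E[J(\hat\pi)]-J(\pi)\ \ge\ \max_{\pi'\in\Pi}\mathcal S(\pi')-C\Big(\sigma+\frac{\log|\Pi|}{N}\Big). \tag{7}$$

*(Proof in Appendix D.)*

Since (6) is uniform over $\Pi$, it covers the output of any optimizer after any number of epochs. For a network stored in $B$ bits and $\sigma=1/N$, the error is $\mathcal O((B+\log(1/\zeta))/N)$. It involves no smoothness constant, Fisher eigenvalue or horizon, and depth enters only through $B$. The candidate may behave arbitrarily at states absent from the batch.

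As an application, write $\ell=1-J$ for the loss and take $b_t=1$. Set $\sigma=1/N$ and choose $\alpha,\epsilon$ at the limits allowed by Theorem 4.2. Starting from $\pi_0\in\Pi$, let $\pi_{k+1}$ maximize $\hat{\mathcal S}$ on a fresh batch from $\pi_k$.

**Corollary 4.3** (Geometric convergence). *Fix $\mu\in(0,1]$ and $\ell_0\ge0$, and let $s=\min\{1/\alpha,\ \mu\epsilon/(4\sqrt H)\}$. Suppose that every $\pi\in\Pi$ has a neighbor $\pi'\in\Pi$ with all log-ratios in $[-s,s]$ and*

$$I(\pi')\ge\mu s\sqrt H\,\big(\ell(\pi)-\ell_0\big). \tag{8}$$

*Then, with $\kappa=\mu s\sqrt H/2\ge c\mu^2/\log^{3/2}N$,*

$$\mathbb E\,\ell(\pi_K)\le e^{-\kappa K}+2\ell_0+\frac{C\log(e|\Pi|)}{\kappa N}.$$

*(Proof in Appendix D.)*

For constant $\mu$, the loss reaches $2\ell_0+\bar\varepsilon$ after polylogarithmically many batches and $\tilde{\mathcal O}(\log|\Pi|/\bar\varepsilon)$ episodes in total.

## 5 LOWER BOUNDS

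Call an objective *valid* if it never exceeds $J(\pi')-J(\pi)$ on problems with $H$ steps. The results of this section are proved in Appendix E.

### 5.1 The orders of α and ε are optimal

**Theorem 5.1** (Sharpness). *Let $\sigma$ be below a universal constant and let $H\ge32L$. If $\mathcal S$ is valid, even only for binary returns with the exact critic, then $\epsilon\le C/L$. If in addition $\epsilon\ge\sqrt\sigma$, then $\alpha>\sqrt{HL}/24$.*

A condition such as $\epsilon\ge\sqrt\sigma$ excludes the degenerate choice in which $\sigma/\epsilon$ is itself a worst-case constant weight.

**Proposition 5.2** (The ingredients are needed). *Take $\sigma$ and $H$ as in Theorem 5.1, and require validity for all baselines.*

- *(a) If $g_\alpha$ is replaced by $f_\alpha$ with $1\le\alpha\le H/4$, then (4) is not valid for any $\epsilon\ge\sqrt\sigma$.*
- *(b) If $D_t$ is omitted, validity requires $\epsilon\le C(1/H+\sigma)$.*
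- *(c) If the weight uses the true advantage in place of $\hat A_t$, validity requires $\epsilon\le4\sqrt\sigma$.*

Part (c) shows that the noise in $|\hat A_t|$ is useful. It records how much of the outcome is still undecided, which the true advantage does not.

### 5.2 Comparison with constant weights

In the *majority task*, the policy errs independently at each step with a shared probability $q\in[1/4,1/2]$. The return is $0$ if at least half the steps are errors, and $1$ otherwise.

**Proposition 5.3** (Separation). *On a suitable grid of values of $q$, the majority task satisfies (8) with a universal $\mu$ and $\ell_0=e^{-H/8}$. In contrast, every valid objective of the form $I(\pi')-\beta\sum_t\mathbb E[\mathrm{KL}_t]$, with constant $\beta$ and per-step KL divergence in either direction, is at most $C\ell(\pi)^2\log(1/\ell(\pi))$ on this task.*

For $\ell$ well above $\ell_0$ and $\sigma$, the advantage weight thus certifies a decrease of order $\ell$ per update, up to logarithms. The best constant weight certifies only order $\ell^2$. This is the difference between a geometric guarantee and a $1/K$ guarantee.

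## 6 RELATED WORK

**Improvement bounds.** The bounds of Kakade & Langford (2002), Schulman et al. (2015) and Achiam et al. (2017) scale with a worst-case advantage. Li et al. (2022) obtain a bound linear in the average KL divergence, with a worst-case coefficient, and Qi et al. (2026) adapt the argument to language models. Ao et al. (2026) bound performance through an advantage-weighted distance to the solution of a bounded-ratio problem. We know of no earlier bound for unrestricted policies in which the worst-case weight can be made arbitrarily small at logarithmic cost.

**Advantage-weighted penalties.** The weight $|\hat A|/\epsilon$ is that of Xie et al. (2025). Çağatan et al. (2026) and Yao et al. (2026) study such penalties for language models. Xu et al. (2023) add an α-divergence to PPO. Objective (2), and the proposal to choose α from moments of the advantages, are due to Anonymous (2027).

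**Minorization.** Dayan & Hinton (1997) give a return-weighted lower bound for nonnegative returns. Le Roux (2016) handles negative returns by keeping the ratio of the whole trajectory. Splitting a product by the AM–GM inequality, which gives half of Lemma A.1, is the device behind generalized iterative scaling (Darroch & Ratcliff, 1972).

**Reusing a batch.** Thomas et al. (2015), Metelli et al. (2018) and Sakhi et al. (2024) give confidence bounds based on the importance weight of the entire outcome. Doering et al. (2026) bound the bias of PPO's surrogate gradient. Theorem 4.2 concerns a per-step objective and holds at any distance from the collecting policy.

**Techniques.** We combine the self-normalized inequality of Bercu & Touati (2008), the good-λ method (Burkholder, 1973), and the entropy bound on the variation of a martingale (Neyman, 2013). Foster & Krishnamurthy (2021) use a similar weighted Cauchy–Schwarz step for small-loss bounds in bandits.

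## 7 CONCLUSION

The sample advantage can replace the worst-case advantage in a trust-region bound, and the two hyperparameters then have separate roles. The parameter $\epsilon$ pays for rare outcomes and is independent of the horizon. The exponent α pays for compounding ratios. It must be at least $H$ in the original objective, and of order $\sqrt{H\log(1/\sigma)}$ in the two-sided one.

**Limitations and future work.** The constants are large and have not been optimized, and objective (4) has not been tested experimentally. The guarantees concern Monte Carlo advantages and do not cover bootstrapped estimates such as GAE with $\lambda<1$. Corollary 4.3 relies on condition (8) and does not address exploration.

## A THE SAFE REGION

**Lemma A.1.** *The inequality*

$$\Big|\prod_tw_t-1-\sum_t(w_t-1)\Big|\le\frac1\epsilon\sum_tf_\alpha(w_t) \tag{9}$$

*holds on $(0,\infty)^H$ if and only if (3) holds.*

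*Proof.* Set all $w_t=w$. If $\alpha<H$, then $f_\alpha(w)=o(w^H)$ as $w\to\infty$, so (9) fails. If $\alpha\ge H$, letting $w\to0$ gives $H-1\le H/(\alpha\epsilon)$. This proves necessity.

Assume (3). The expression $\alpha f_\alpha(w)=w\frac{w^{\alpha-1}-1}{\alpha-1}-(w-1)$ is nondecreasing in α. Hence

$$f_\alpha(w)/\epsilon\ \ge\ (H-1)f_H(w)=\frac{w^H-1}{H}-(w-1)=:\phi(w).$$

Let $r$ be the expression inside the absolute value in (9). The AM–GM inequality $\prod w_t\le\frac1H\sum w_t^H$ gives $r\le\sum\phi(w_t)$.

If no $w_t$ is below $1$, then $r\ge0$ and we are done. Otherwise write the coordinates below $1$ as $1-x_i$. Put $y=1-\prod_i(1-x_i)$ and $v=\sum_t(w_t-1)_+$. Since $\prod w_t\ge(1-y)(1+v)$,

$$r\ \ge\ \sum_ix_i-y-vy\ \ge\ \sum_ix_i-\Big(y+\frac{y^2}2\Big)-\frac{v^2}2 .$$

The function $\chi(x)=x+x^2/2$ satisfies $\chi(x+x'-xx')\le\chi(x)+\chi(x')$ for $x,x'\in[0,1]$. By induction $\chi(y)\le\sum_i\chi(x_i)$, so $r\ge-\sum_ix_i^2/2-v^2/2$.

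Since $(1-w^H)/H$ is nonincreasing in $H$, we have $\phi(1-x_i)\ge x_i^2/2$. At most $H-1$ coordinates exceed $1$, and $\phi(1+x)\ge(H-1)x^2/2$ for $x\ge0$. By Cauchy–Schwarz, these coordinates contribute at least $v^2/2$ to $\sum\phi(w_t)$. Thus $r\ge-\sum\phi(w_t)$. □

*Proof of Theorem 3.1.* With one baseline per episode,

$$J(\pi')-J(\pi)-I(\pi')=\mathbb E\Big[\hat A\Big(W_H-1-\sum_t\delta_t\Big)\Big].$$

Lemma A.1 gives the first claim.

Suppose that (9) fails at $(u_1,\dots,u_H)$. At step $t$, let the agent continue with probability $\eta$ under $\pi$ and $\eta u_t$ under $\pi'$. Otherwise the episode ends. Let $G$ be the indicator of continuing $H$ times, or its complement. With the corresponding sign,

$$J(\pi')-J(\pi)=\pm\eta^H\Big(\prod_t u_t-1\Big),\qquad I(\pi')=\pm\eta^H\sum_t(u_t-1).$$

The full-length episode has probability $\eta^H$ and weight $1-\eta^H$. All others have weight $\eta^H$, and $\sum_t\mathbb Ef_\alpha(w_t)=\mathcal O(\eta)$. The penalty is therefore $\eta^H\big(\sum_tf_\alpha(u_t)+o(1)\big)/\epsilon$ as $\eta\to0$. For small $\eta$ and one of the signs, $d:=J(\pi')-J(\pi)<\mathcal A(\pi')=:m$.

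Choose $z\ne0$ in $(d,m)$. Add a second initial state with one fair binary action, whose value is the return. There let $\pi'$ change the mean by a small $\theta$ of sign opposite to $z$, so that its objective is $\theta-\mathcal O(\theta^2)$. Give the two initial states probabilities proportional to $|\theta|$ and $|z|$. Up to a common positive factor, the improvement is $|\theta|(d-z)<0$ and the objective is $|\theta|(m-z)-\mathcal O(\theta^2)>0$. □

## B MARTINGALE INEQUALITIES

Let $y_t$ be $\mathcal F_{t+1}$-measurable with $\mathbb E_ty_t=0$. Put $M_t=\sum_{s\le t}y_s$, and define its *variation* by $V_t=\sum_{s\le t}(y_s^2+\mathbb E_sy_s^2)$.

For all real $y$ we have $e^{y-y^2/2}\le1+y+y^2/2$. Hence $\exp(\theta M_t-\theta^2V_t/2)$ is a supermartingale for every real $\theta$, with the convention $e^{-\infty}=0$. The maximal inequality with $\theta=\pm a/b$ gives the bound of Bercu & Touati (2008):

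$$\Pr\big(\exists t:\ |M_t|\ge a,\ V_t\le b\big)\le2e^{-a^2/(2b)}. \tag{10}$$

The next lemma makes the exceptional contribution proportional to $\mathbb EM_H^2$. This is why Theorem 4.1 has no additive error.

**Lemma B.1.** *For $\Lambda\ge64$, let $\Xi_t=\max_{s\le t}M_s^2\,\mathbb I\{M_s^2>\Lambda V_s\}$. Then $\mathbb E\,\Xi_H\le700e^{-\Lambda/32}\,\mathbb EM_H^2$.*

*Proof.* For $j\in\mathbb Z$, let $A_j$ be the event that $|M_s|\ge2^j$ and $V_s\le4^{j+1}/\Lambda$ for some $s$. Then $\Xi_H\le\sum_j4^{j+1}\mathbb I_{A_j}$.

Let $\tau$ be the first time that $|M_t|\ge2^{j-2}$. On $A_j$ we have $\tau\le s$ and $y_\tau^2\le V_s\le4^{j-2}$. Hence $|M_\tau|\le2^{j-1}$ and $|M_s-M_\tau|\ge2^{j-1}$. Applying (10) conditionally to the increments after $\tau$ gives

$$\Pr(A_j)\le2e^{-\Lambda/32}\Pr(M^*\ge2^{j-2}),\qquad M^*=\max_t|M_t|.$$

Finally, $\sum_j4^{j+1}\mathbb I\{M^*\ge2^{j-2}\}\le\frac{256}{3}(M^*)^2$, and Doob's inequality gives $\mathbb E(M^*)^2\le4\mathbb EM_H^2$. □

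## C PROOF OF THE IMPROVEMENT BOUND

By monotonicity in α, we may take $\alpha=\alpha_0:=100\sqrt{HL}$. Let $\Psi_t=\sum_{s\le t}\psi_s$. We may assume $\mathbb E\Psi_H<\infty$, since otherwise (5) is trivial. For $x=\log w$ and $\alpha\ge2$,

$$x^2\le2g_\alpha(w),\qquad (w-1)^2\le4\sinh^2x\le8g_\alpha(w),\qquad 0\le w-1-x\le2(\cosh x-1)\le2g_\alpha(w). \tag{11}$$

**Bounding the log-ratio.** Put $x_t=\log w_t$, and apply Appendix B to $y_t=x_t-\mathbb E_tx_t$ with $\Lambda=128L$. Since $-\mathbb E_tx_t=\mathbb E_t[w_t-1-x_t]$, equation (11) gives

$$M_t-2\Psi_t\le\log W_t\le M_t. \tag{12}$$

It also gives $\mathbb EM_H^2\le\mathbb E\Psi_H$, so Lemma B.1 yields

$$\mathbb E\,\Xi_H\le700\sigma^4\,\mathbb E\Psi_H. \tag{13}$$

Let $v_t=\sum_{s\le t}(x_s^2+\mathbb E_sx_s^2)$, so that $V_t\le2v_t$. The map $u\mapsto\cosh(\alpha\sqrt u)$ is convex. Apply Jensen's inequality to the $H$ sampled terms and the $H$ conditional terms, replacing those after time $t$ by zero:

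$$\cosh\big(\alpha\sqrt{v_t/(2H)}\big)-1\le\frac{\alpha^2\Psi_t}{2H}=5000L\Psi_t .$$

If $M_t^2\le\Lambda V_t$, then $4|M_t|\le64\sqrt{Lv_t}\le\alpha\sqrt{v_t/(2H)}$. So at every time $t$,

$$M_t^2\le\Xi_t\qquad\text{or}\qquad\cosh(4M_t)-1\le5000L\Psi_t. \tag{14}$$

In both cases $M_t^2\le\Xi_t+CL\Psi_t$.

**Stopping the ratio.** Let $\rho$ be the first $t$ with $W_t\ge1/\sigma$, or $\infty$ if there is none. Put $Z_t=W_t\mathbb I\{t<\rho\}-1$. We claim that

$$Z_t^2\le U_t:=C\big(L\Psi_t+\sigma^{-2}\Xi_t\big). \tag{15}$$

This follows from (12) and (14) in each of three cases.

- If $t<\rho$ and $W_t\le1$, then $|Z_t|\le\min\{1,|M_t|+2\Psi_t\}$, so $Z_t^2\le2M_t^2+4\Psi_t$.
- If $t<\rho$ and $W_t>1$, then $Z_t\le W_t\log W_t\le M_t/\sigma$. Also $Z_t^2\le(e^{M_t}-1)^2\le\cosh(4M_t)-1$.
- If $t\ge\rho$, then $M_\rho\ge L$, so $Z_t^2=1\le M_\rho^2\le\Xi_t+CL\Psi_t$.

On $\{\rho\le H\}$, (14) shows that either $\Xi_H\ge1$ or $CL\Psi_H\ge\sigma^{-4}$. Markov's inequality and (13) give $\Pr(\rho\le H)\le CL\sigma^4\mathbb E\Psi_H$. On the same event, $W_\rho\le w_\rho/\sigma\le(1+\sqrt{8\Psi_H})/\sigma$. By Cauchy–Schwarz,

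$$\mathbb E[W_\rho;\ \rho\le H]\le CL\sigma\,\mathbb E\Psi_H. \tag{16}$$

**Binary returns.** Let $Y\in\{0,1\}$ be a function of the episode. Put $p_t=\mathbb E_tY$, $\Delta_t=p_{t+1}-p_t$, and

$$m_t=\mathbb E_{t+1}|Y-p_t|=p_{t+1}(1-p_t)+p_t(1-p_{t+1}).$$

Define the remainder and the penalty

$$R(Y)=\mathbb E\Big[Y\Big(W_H-1-\sum_t\delta_t\Big)\Big],\qquad \mathcal P(Y)=\sum_t\mathbb E\big[(|Y-p_t|+\sigma)\psi_t\big]=\sum_t\mathbb E\big[(m_t+\sigma)\psi_t\big].$$

We show that $|R(Y)|\le CL\,\mathcal P(Y)$.

We have $\mathbb E_t[w_tp_{t+1}]-p_t=\mathbb E_t[\delta_t\Delta_t]=\mathbb E_t[\delta_tY]$. Telescoping up to $\rho'=\min(\rho,H)$ gives

$$\mathbb E[W_{\rho'}p_{\rho'+1}]-\mathbb EY=\sum_t\mathbb E\big[(1+Z_{t-1})\delta_t\Delta_t\big].$$

The variables $W_{\rho'}p_{\rho'+1}$ and $W_HY$ agree on $\{\rho=\infty\}$. On $\{\rho\le H\}$, both have integrals between $0$ and $\mathbb E[W_\rho;\rho\le H]$. Using (16) and $\sigma\mathbb E\Psi_H\le\mathcal P(Y)$, we obtain

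$$|R(Y)|\le CL\,\mathcal P(Y)+\sum_t\mathbb E|Z_{t-1}\delta_t\Delta_t|. \tag{17}$$

Let $k_t$ be the KL divergence of $\mathrm{Bernoulli}(p_{t+1})$ from $\mathrm{Bernoulli}(p_t)$. Every $q$ between $p_t$ and $p_{t+1}$ satisfies $q(1-q)\le m_t$. Since $k_t=\int_{p_t}^{p_{t+1}}\frac{p_{t+1}-q}{q(1-q)}\,dq$, it follows that $\Delta_t^2\le2m_tk_t$. By Cauchy–Schwarz, (11) and (15),

$$\sum_t\mathbb E|Z_{t-1}\delta_t\Delta_t|\le\big(8\mathcal P(Y)\big)^{1/2}\Big(2\sum_t\mathbb E[U_{t-1}k_t]\Big)^{1/2}. \tag{18}$$

Let $h\le1$ be the binary entropy. Then $\mathbb E_tk_t=h(p_t)-\mathbb E_th(p_{t+1})$ and $h(p_{H+1})=0$. Hence $\mathbb E_{s+1}\sum_{t>s}k_t=h(p_{s+1})$.

For all $q\in[0,1]$ we have $h(q)\le q\log(e/q)\le Lq+\sigma$. Since $h$ is symmetric and $m_s\ge\min(p_{s+1},1-p_{s+1})$, this gives $h(p_{s+1})\le Lm_s+\sigma$. The process $U$ starts at zero and is nondecreasing, and $U_s$ is $\mathcal F_{s+1}$-measurable. Exchanging the sums and using (13),

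$$\sum_t\mathbb E[U_{t-1}k_t]=\sum_s\mathbb E\big[(U_s-U_{s-1})h(p_{s+1})\big]\le CL^2\mathcal P(Y)+C\sigma^{-2}\,\mathbb E\,\Xi_H\le CL^2\mathcal P(Y).$$

Together with (17) and (18), this proves $|R(Y)|\le CL\,\mathcal P(Y)$.

**General returns and baselines.** Write $G=\int_0^1Y^u\,du$ with $Y^u=\mathbb I\{G>u\}$. The left side of (5) equals $|\int_0^1R(Y^u)\,du|$. Let $G'$ be an independent draw from the law of $G$ given $\mathcal F_t$. Then

$$\int_0^1|Y^u-\mathbb E_tY^u|\,du=\mathbb E_{G'}|G-G'|\le|\hat A_t|+\mathbb E_t|\hat A_t| .$$

Moreover, $\mathbb E[\psi_t\,\mathbb E_t|\hat A_t|]=2\mathbb E[|\hat A_t|D_t]\le2\mathbb E[|\hat A_t|\psi_t]$. Hence $\int_0^1\mathcal P(Y^u)\,du\le3\sum_t\mathbb E[(|\hat A_t|+\sigma)\psi_t]$, which proves Theorem 4.1. □

For binary returns with the exact critic, $\mathbb E_t|\hat A_t|=2p_t(1-p_t)\le2m_t$. Thus $\mathbb E[(|\hat A_t|+\sigma)D_t]\le2\mathbb E[(|\hat A_t|+\sigma)g_\alpha(w_t)]$, as claimed in Section 4.1.

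## D PROOFS FOR FINITE BATCHES

Theorem 4.1 cannot be transferred directly to a batch, because episodes too rare to appear in it may dominate the expected penalty. We prove an exponential moment bound instead.

**Lemma D.1.** *Under the conditions of Theorem 4.2, there is a universal $\lambda>0$ such that every $\pi'$ satisfies*

$$\mathbb E\,e^{\lambda X(\pi')}\le1+\lambda\big(J(\pi')-J(\pi)\big)+C\sigma .$$

*Proof.* By monotonicity, take $\alpha=L\alpha_0$ and $1/\epsilon=C_1L$. We will choose $C_1\ge C_0+1$ large and then $\lambda\le1$ small. Until the last line, $C$ depends on neither.

Write $\Psi=\sum_t\psi_t$. A superscript $0$ means that α is replaced by $\alpha_0$. Put

$$T=\sum_t\hat A_t\delta_t,\qquad Q=L\sum_t(|\hat A_t|+\sigma)\psi_t^0\le2L\Psi^0 .$$

Then $X\le T-C_1Q$ and $X\le T-C_1\sigma\Psi$.

**Two preliminary bounds.** Since $\cosh(\alpha_0x)\le\cosh(\alpha x)^{1/L}$, Jensen's inequality gives $1+5000L\Psi^0\le(1+5000L^3\Psi)^{1/L}$. The same argument applies to the conditional terms alone. Thus

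$$L\Psi^0\le C(1+\Psi)^{1/L},\qquad L\sum_tD_t^0\le C\Big(1+\sum_tD_t\Big)^{1/L}. \tag{19}$$

For fixed $u\in[0,1]$, the sum $T(u)=\sum_t(u-b_t)\delta_t$ is the final value of a martingale. By (11), its variation satisfies

$$V(u)\le8\sum_t|u-b_t|\psi_t^0\le8\Psi^0. \tag{20}$$

The function $T(u)$ is affine in $u$, and $T=T(G)$. Define $\xi\ge0$ by

$$e^\xi=1+\sum_{u\in\{0,1\}}\sum_\pm\exp\big(\pm LT(u)-L^2V(u)/2\big).$$

By Appendix B,

$$\mathbb Ee^\xi\le5,\qquad |T|\le4L\Psi^0+\xi/L. \tag{21}$$

**Bad episodes.** Let $B_1=\{\Psi>\sigma^{-2}\}$. If $\Psi=\infty$, then $X=-\infty$. Elsewhere on $B_1$ we have $\sigma\Psi\ge\sqrt\Psi\ge1/\sigma$, while (19) gives $L\Psi^0\le C\sqrt\Psi$. For $C_1$ large, (21) yields $X\le\xi/L-1/\sigma$. Hence

$$\mathbb E[e^{\lambda X};B_1]\le5e^{-\lambda/\sigma}\le5\sigma/\lambda. \tag{22}$$

Off $B_1$, (19) gives $L\Psi^0\le C$. Hence $Q\le C$ and $V(u)\le C/L$ there.

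Take a grid of $\mathcal O(1/\sigma)$ points $u\in[0,1]$ with spacing at most $\sigma$, including both endpoints. Apply (10) to each $T(u)$ with $b=2^j\sigma/L$ and $a^2=8Lb$, for the integers $0\le j\le CL$. The union of these events has probability at most $CL\sigma^3\le C\sigma^2$. Let $B_2$ be its part outside $B_1$. On $B_2$, (21) gives $X\le C+\xi/2$, so by Cauchy–Schwarz

$$\mathbb E[e^{\lambda X};B_2]\le C\sigma. \tag{23}$$

**Good episodes.** Let $B=B_1\cup B_2$. Off $B$, every grid point satisfies $T(u)^2\le16LV(u)+8\sigma$. By (20), the two grid points adjacent to $G$ satisfy $LV(u)\le8Q$. Since $T(u)$ is affine, $T^2\le128Q+8\sigma$.

As $Q\le C$, it follows that $(T-C_1Q)^2\le CC_1^2Q+16\sigma$ off $B$. Choose $\lambda$ so that $\lambda C_1^2$ is small, and use $e^z\le1+z+z^2$ for $|z|\le1$. This gives

$$\mathbb E[e^{\lambda X};B^c]\le1-\Pr(B)+\lambda\,\mathbb E[T-C_0Q;\ B^c]+C\sigma. \tag{24}$$

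**A stopped policy.** Let $\tilde\pi$ follow $\pi'$ at step $t$ if $\sum_{s\le t}D_s\le\sigma^{-2}$, and follow $\pi$ otherwise. This is a policy because $D_t$ is $\mathcal F_t$-measurable. Mark its quantities with a tilde. They agree with those of $\pi'$ off $B_1$.

By construction, $\sum_t\tilde D_t\le\sigma^{-2}$ and $\mathbb E\tilde\Psi\le2\sigma^{-2}$. Write $\|Z\|_L=(\mathbb E|Z|^L)^{1/L}$. Applying (19) and (21) to $\tilde\pi$ gives $\|\tilde Q\|_L+\|\tilde T\|_L\le C$.

Next, with $x=\log w$ and using $L\le\alpha_0$,

$$w^L-1-L(w-1)\le e^{Lx}-1-Lx\le2L^2g_{\alpha_0}(w).$$

Hence $\mathbb E_t\tilde w_t^L\le\exp(2L^2\tilde D_t^0)$. By (19), $\sum_t\tilde D_t^0\le C/L$ on every episode, so $\|\tilde W_H\|_L\le C$.

By Hölder's inequality, each of $\tilde Q$, $|\tilde T|$ and $\tilde W_H$ has integral over $B$ at most $C\Pr(B)^{1-1/L}\le C(\Pr(B)+\sigma)$. Theorem 4.1 for $\tilde\pi$ gives $\mathbb E[\tilde T-C_0\tilde Q]\le J(\tilde\pi)-J(\pi)$. Also $J(\tilde\pi)\le J(\pi')+\mathbb E[\tilde W_H;B]$. Therefore

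$$\mathbb E[T-C_0Q;\ B^c]\le J(\pi')-J(\pi)+C\big(\Pr(B)+\sigma\big).$$

Insert this into (24). For small $\lambda$, the term $-\Pr(B)$ absorbs $\lambda C\Pr(B)$. Adding (22) and (23) proves the lemma. □

*Proof of Theorem 4.2.* Let $E(\pi')=\hat{\mathcal S}(\pi')-J(\pi')+J(\pi)$. Lemma D.1 and independence give

$$\mathbb E\exp\Big(\lambda N\max_{\pi'\in\Pi}E(\pi')\Big)\le\sum_{\pi'\in\Pi}\mathbb E\,e^{\lambda NE(\pi')}\le|\Pi|\,e^{CN\sigma}.$$

Markov's inequality gives (6). Jensen's inequality gives $\mathbb E\max_{\pi'}E(\pi')\le C(\sigma+\log|\Pi|/N)$. Since $\mathbb E\hat{\mathcal S}(\hat\pi)\ge\mathcal S(\pi')$ for each fixed $\pi'\in\Pi$, (7) follows. □

*Proof of Corollary 4.3.* For the neighbor in (8), $\alpha s\le1$ implies $\psi_t\le2s^2$. Also $\mathbb E|\hat A_t|=\ell(\pi)$. Its penalty is thus at most $2Hs^2(\ell(\pi)+\sigma)/\epsilon\le\kappa(\ell(\pi)+\sigma)$, and $\mathcal S(\pi')\ge\kappa(\ell(\pi)-2\ell_0-\sigma)$. By (7),

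$$\mathbb E\,\ell(\pi_{k+1})\le(1-\kappa)\,\mathbb E\,\ell(\pi_k)+2\kappa\ell_0+C\log(e|\Pi|)/N .$$

Iterating gives the claim. □

## E PROOFS OF THE LOWER BOUNDS

Validity means that the penalty is at least $I(\pi')-J(\pi')+J(\pi)$. We call this quantity the *overestimate*. Below, $G\in\{0,1\}$ and $p=\Pr(G=0)$. With the exact critic, $\mathbb E|\hat A_t|\le2p$.

*Proof of Theorem 5.1.* Let the actions be independent signs, with mean $0$ under $\pi$.

For the bound on $\epsilon$, take $k=\lfloor\log_2(1/\sigma)\rfloor$. Let $G=0$ exactly when the first $k$ signs are positive, so that $p=2^{-k}\ge\sigma$. Let $\pi'$ give these signs mean $\theta\downarrow0$. The overestimate is at least $pk(k-1)\theta^2/2$, and the penalty is at most $(3+o(1))pk\theta^2/\epsilon$. Hence $\epsilon\le6/(k-1)$.

For the bound on α, let $\pi'$ give all $H$ signs mean $\theta=\sqrt{8L/H}\le1/2$. Let $G=0$ exactly when their sum is at least $\theta H/2$. Hoeffding's inequality gives $p\le\sigma$ and $J(\pi')\le\sigma$. Cauchy–Schwarz gives $|I(\pi')|\le\theta\sqrt{pH}\le\sqrt{8L\sigma}$. The overestimate therefore tends to $1$ as $\sigma\to0$.

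Since $|\log w_t|\le2\theta$, we have $\psi_t\le4\theta^2e^{2\alpha\theta}$. The penalty is at most $96L\sigma e^{2\alpha\theta}/\epsilon$. If $\epsilon\ge\sqrt\sigma$ and $\alpha\le\sqrt{HL}/24$, this is at most $96L\sigma^{1/4}$, which tends to $0$. □

*Proof of Proposition 5.2.* For (a) and (b), the agent continues with probability $q$ at each step and otherwise exits. The return is $0$ exactly when it never exits. Take $b_t=1$, so that $|\hat A_t|=1-G$.

(a) Let $q=\sigma^{1/H}$, so that $p=\sigma$. Let $\pi'$ continue with probability $1-\sigma/H$. Then $J(\pi')\le\sigma$ and $|I(\pi')|\le2L\sigma$, so the overestimate tends to $1$ as $\sigma\to0$.

Continuing has ratio in $[1,e^{L/H}]$, where $f_\alpha\le2(L/H)^2\sigma^{-1/4}$. Exiting has conditional probability at most $L/H$, occurs at most once, and has $f_\alpha\le1$. On every episode, the sampled and conditional terms thus sum to at most $CL\sigma^{-1/4}$. The penalty is at most $CL\sigma^{3/4}/\epsilon$, which tends to $0$.

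(b) Let $q=1-1/H$, so that $p\ge1/4$. Give exiting the ratio $1-\theta$ and continuing the ratio $1+\theta/(H-1)$, with $\theta\downarrow0$. The overestimate is at least $p\theta^2/2$. An exit has weight $\sigma$, so the penalty is at most $C(1/H+\sigma)\theta^2/\epsilon$.

(c) Take two fair signs and $G=(1-a_1a_2)/2$. The true advantages are $0$ at the first step and $\pm1/2$ at the second. Let $\pi'$ give the signs means $\theta_1,\theta_2\downarrow0$. Then $I(\pi')=0$ and the overestimate is $\theta_1\theta_2/2$. The penalty is at most $(1+o(1))(\sigma\theta_1^2+\theta_2^2)/\epsilon$. Taking $\theta_2=\sqrt\sigma\,\theta_1$ gives $\epsilon\le4\sqrt\sigma$. □

*Proof of Proposition 5.3.* Let $Z$ be the number of errors minus $Hq$. A move from $q$ to $q'$ has

$$I(\pi')=\frac{q-q'}{q(1-q)}\;\ell(\pi)\;\mathbb E[Z\mid G=0].$$

Failure means that $Z$ is at least a nonnegative threshold. Hence $\mathbb E[Z\mid G=0]\ge\mathbb E|Z|/2\ge c\sqrt H$, where the last step uses $\mathbb E|Z|\ge(\mathbb EZ^2)^{3/2}/(\mathbb EZ^4)^{1/2}$.

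Use a uniform grid of $[1/4,1/2]$ with spacing between $s/8$ and $s/4$. Moving one point down has log-ratios in $[-s,s]$ and satisfies (8) with a universal $\mu$. At $q=1/4$, Hoeffding's inequality gives $\ell\le\ell_0$, so $\pi'=\pi$ satisfies (8).

For a constant weight, the example in Proposition 5.2(c) with $\theta_1=\theta_2$ shows that validity requires $\beta\ge1/2$. Hoeffding's lemma and Jensen's inequality give $\mathbb E[Z\mid G=0]\le\sqrt{H\log(1/\ell)/2}$. By Pinsker's inequality, the objective is at most

$$C|q-q'|\,\ell\sqrt{H\log(1/\ell)}-H(q-q')^2\ \le\ C\ell^2\log(1/\ell).\qquad\square$$
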